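# Nearly tight bounds for tomography of cold spin chains with nonadaptive, shallow or noisy measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

How many copies of a low-temperature Gibbs state does reconstruction require when the measurements are limited? For a chain of $n$ qubits with bounded finite-range interactions, fitting local Pauli expectations gives trace-norm error $\varepsilon$ from $O(n^2\beta^2/\varepsilon^4)$ copies. We prove that this is optimal in $n$, $\beta$ and $\varepsilon$ simultaneously, up to logarithmic factors, in each of three models. The first allows arbitrary nonadaptive single-copy measurements. The second allows adaptive measurements of bounded entanglement, including constant-depth circuits. The third allows arbitrary collective measurements after constant depolarizing noise on every qubit. The lower bounds require a sufficiently large constant interaction range, $\varepsilon\le1/100$, $n\gtrsim\ell$ and $\beta\gtrsim\ell^3$, where $\ell=\log(n\beta/\varepsilon)$. Under similar conditions, the optimal exponent of $\beta/\varepsilon^2$ for $r$ adaptive rounds of single-copy measurements is $2^r/(2^r-1)$. For $r\ge2$ our bounds also match in $n$ only when the chain consists of short decoupled segments. All results concern copy complexity.

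## 1 Introduction

A finite-range Hamiltonian on $n$ qubits has $O(n)$ coefficients, and its Gibbs state is determined by as many local expectation values. The maximum-entropy method measures these values and fits a Gibbs state to them [3, 4]. Bluhm and coauthors showed that local Pauli data give trace-norm error $\varepsilon$ from $\tilde O(\mathrm{poly}(n)\beta^2/\varepsilon^4)$ copies at inverse temperature $\beta$ [5, Result 2]. On a chain, the argument yields $O(n^2\beta^2/\varepsilon^4)$.

Each of these exponents looks wasteful. Parameter counting suggests $n/\varepsilon^2$, and volume-independent strong convexity gives this scaling at fixed temperature [8]. For free fermions, Zhang [1] and Rubin [2] obtain $\varepsilon^{-2}$ scaling from single copies with no temperature dependence. With noiseless collective measurements, hypothesis selection on a net uses a number of copies polynomial in $n$, $1/\varepsilon$ and $\log\beta$ [9]. The familiar exponential lower bound in $\beta$ concerns Hamiltonian coefficients [6]; see [7] for optimal coefficient learning on chains. Its hard instances have almost equal Gibbs states, so it does not obstruct state tomography.

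Zhang's protocol rotates into an estimated basis in which rare excitations can be measured with small variance. That paper leaves open what is lost with nonadaptive measurements or local detectors. We answer both questions for interacting chains, together with the corresponding question for noise. Once the range is a large enough constant and $n$ and $\beta$ exceed polylogarithmic thresholds, each restriction alone forces $\tilde\Omega(n^2\beta^2/\varepsilon^4)$ copies. Random single-qubit Pauli measurements attain this rate under all three restrictions at once. We also find the exponent of $\beta/\varepsilon^2$ for every number of adaptive rounds.

The hard states consist of blocks of logarithmic length. In each block a domain wall is superposed between the two ends, with weight about $\varepsilon^2/n$ at the far end. Tomography must recover the relative sign in most blocks. At inverse temperature $\beta$, an interior weight of only $\delta\approx\varepsilon^2/(n\beta)$ suffices to hold that sign fixed. Each restriction hides the coherence between the ends, and thermally populated states mask the interior. What remains is a signal of size $\delta$ on a large background, which takes about $\delta^{-2}$ copies to detect.

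The construction borrows domain-wall clocks [11], nonuniform clock weights [10], data hiding by random encodings [12], and the hardness of random Pauli strings for single-copy measurements [13]. Adaptivity is known to give a quadratic gain for general tomography in infidelity [14, 15]; here the gain occurs in trace norm. Similar round schedules appear in batched bandits [16], and noise is known to remove other quantum learning advantages [17]. Our main contribution is the lower bounds for Gibbs states. The Pauli upper bound is prior work.

## 2 Model and results

A Hamiltonian of range $R$ is a sum $H=\sum_{x=1}^n h_x$, where $\|h_x\|\le1$ and $h_x$ acts on those of the qubits $x,\dots,x+R-1$ that exist. Its Gibbs state is $\rho=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$. A protocol knows $n,R,\beta$. It *learns* if, for every such $H$, it outputs a description of a state $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\varepsilon$ with probability at least $2/3$. The output need not be a Gibbs state. We count copies in the worst case, use natural logarithms, and put

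$$\ell=\lceil\log(n\beta/\varepsilon)\rceil .$$

We consider three models.

**(A) Nonadaptive.** Each copy is measured separately by an arbitrary POVM, possibly with fresh ancillas. All POVMs are chosen in advance, possibly at random.

**(B) Bounded entanglement.** Place the copies end to end on a line. Every element of the overall POVM is a nonnegative combination of projectors onto vectors of Schmidt rank at most $\chi$ across every cut. Fully adaptive single-qubit measurements have $\chi=1$. Adaptively chosen nearest-neighbor circuits of depth $t$, followed by single-qubit readout, have $\chi\le4^t$.

**(C) Noisy.** Every qubit is independently replaced by $I/2$ with a known probability $\tau\in(0,1)$. Any collective measurement may follow. The target is the noiseless state.

**Theorem 1.** *Let $R\ge8$ in model (A), $R\ge16+8\lceil\log_2\chi\rceil$ in model (B), and $R\ge4$ in model (C). There is a constant $C$, depending only on $R$ and on $\chi$ or $\tau$, with the following property. If $0<\varepsilon\le1/100$, $n\ge C\ell$ and $\beta\ge C\ell^3$, then the optimal copy count $N$ in that model satisfies*

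$$\frac{n^2\beta^2}{C\ell^{15}\varepsilon^4}\le N\le\frac{Cn^2\beta^2}{\varepsilon^4}.\tag{1}$$

An *$r$-round protocol* measures copies separately in $r$ batches, and chooses the POVMs of each batch from the outcomes of earlier batches. Model (A) is the case $r=1$. A chain has *segment length $m$* if it is promised that no term crosses a cut after a multiple of $m$. Taking $m=n$ imposes no promise. Write

$$\lambda_r=\frac{2^r}{2^r-1}.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $R\ge2\lceil\log_2(4r+6)\rceil$, $0<\varepsilon\le1/100$, $Cr^2\ell\le m\le n$ and $\beta\ge C(r\ell)^3$. The optimal $r$-round copy count $N_r$ for segment length $m$ satisfies*

$$\frac{1}{Cr^{19}\ell^{15}}\left(\frac{n\beta}{\varepsilon^2}\right)^{\lambda_r}\le N_r\le C^R\,r\log(3rn)\,m^{4-2\lambda_r}\left(\frac{n\beta}{\varepsilon^2}\right)^{\lambda_r}.\tag{2}$$

The exponents are $2,\ 4/3,\ 8/7,\dots$. For fixed $r$ and $R$, the two sides agree in their powers of $\beta$ and $\varepsilon$. They also agree in $n$, up to logarithms, when $r=1$ or $m$ is polynomial in $\ell$.

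## 3 Gibbs states with hidden signs

### 3.1 One block

Fix integers $k\ge12\ell$ and $1\le B\le n$, and assume $\beta\ge24k^3$. There will be $B$ blocks, each with sites $0,\dots,k$. Set

$$\alpha=\frac{1280\,\varepsilon^2}{B},\qquad \delta=\frac{24k^2\alpha}{\beta}.\tag{3}$$

Then $\alpha<1/4$, $k\delta\le\alpha$ and $\delta\ge e^{-2\ell}$. Define probabilities

$$\pi_k=\alpha,\qquad \pi_1=\dots=\pi_{k-1}=\delta,\qquad \pi_0=1-\alpha-(k-1)\delta\ge1-2\alpha .$$

Each site has a register of dimension at most $k$. It contains orthonormal vectors $|\mathtt0\rangle,|\mathtt1\rangle$ and, orthogonal to them, a wall subspace $W$ of dimension $F$. Its remaining directions are unused. For $v\in W$, let

$$|j,v\rangle=|\mathtt1\rangle^{\otimes j}\otimes|v\rangle\otimes|\mathtt0\rangle^{\otimes(k-j)}.$$

A site may also have a link qubit. Let $d$ be the joint dimension of all link qubits, with $d=1$ if there are none. Put $w=1/(F(k+1))$, so $w\ge k^{-2}$. A block is specified by the following data.

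- Each site has a unit *signal* vector $u_j\in W$.
- Each site has a *mask* operator $\Omega_j$ on $W\cap u_j^\perp$, with prescribed eigenvalues in $[w\delta,w]$.
- Link $j\in\{1,\dots,k\}$ joins sites $j-1$ and $j$. It carries a unitary $U_j$, which is a scalar or acts on the link qubit of site $j$.
- The central link $j_*=\lceil k/2\rceil$ carries the hidden sign $U_{j_*}=z\in\{\pm1\}$.

With $V_j=U_j\cdots U_1$ and $V_0=I$, define

$$K=\sum_j\sqrt{\pi_j}\,|j,u_j\rangle\otimes V_j,\qquad \varrho_z=\frac1{Zd}\Big(KK^\dagger+\sum_j\Omega_j\otimes I\Big).\tag{4}$$

In (4), $\Omega_j$ acts on the span of the vectors $|j,v\rangle$ with $v\perp u_j$. The normalization $Z=1+\sum_j\operatorname{Tr}\Omega_j$ lies in $[1,2]$.

**Lemma 3.** *The state $\varrho_z$ is within $2e^{-k}$ in trace norm of the Gibbs state, at inverse temperature $\beta$, of a nearest-neighbor Hamiltonian on the sites with terms of norm at most one.*

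*Proof.* Let $H'$ be the sum of three families of positive terms.

First, give energy one to each neighboring pair whose types are not $\mathtt{11}$, $\mathtt1W$, $W\mathtt0$ or $\mathtt{00}$. Also give energy one to $\mathtt0$ at site $0$ and to $\mathtt1$ at site $k$. The kernel of these penalties is spanned by the $|j,v\rangle$, with arbitrary link states. Call it the legal subspace.

Second, on link $j$ add $\delta T_j^\dagger T_j$, where

$$T_j=\pi_j^{-1/2}\langle\mathtt1|\langle u_j|\otimes I-\pi_{j-1}^{-1/2}\langle u_{j-1}|\langle\mathtt0|\otimes U_j.$$

This term has norm at most two, because all $\pi_j\ge\delta$.

Third, at site $j$ add $-(6/\beta)\log\Omega_j$ on $W\cap u_j^\perp$. Its norm is at most $(6/\beta)(2\log k+2\ell)\le1$.

These terms can be grouped into bond terms of norm at most six. Take $H=H'/6$.

Every term preserves the legal subspace and its complement, and $H'\ge I$ on the complement. The $T_j$ annihilate the legal mask states, on which $e^{-\beta H}$ therefore equals $\sum_j\Omega_j\otimes I$. The remaining legal vectors have the form $\Psi=\sum_j\sqrt{\pi_j}|j,u_j\rangle\otimes V_jf_j$, and

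$$\langle\Psi,H'\Psi\rangle=\delta\sum_{j=1}^k\|f_j-f_{j-1}\|^2 .$$

The kernel is thus the range of the isometry $K$. Orthogonality to it means $\sum_j\pi_jf_j=0$, and then

$$\|\Psi\|^2\le\sum_j\pi_j\|f_j-f_0\|^2\le2\alpha k\sum_{j=1}^k\|f_j-f_{j-1}\|^2 .$$

The other $kd$ eigenvalues in this sector are consequently at least $\delta/(2\alpha k)=12k/\beta$. Hence $e^{-\beta H}/d$ is $Z\varrho_z$ plus a positive operator of trace at most

$$ke^{-2k}+k^{k+1}e^{-4k^3}\le e^{-k}.$$

Normalizing proves the claim. $\square$

### 3.2 From state error to signs

Suppose a site occupies $b$ consecutive qubits. Place $B$ blocks on the chain and leave the other qubits free. The Hamiltonian has range $2b$. If $b(k+1)\le m\le n$, filling the segments with blocks gives $B\ge n/(4b(k+1))$. By (3),

$$\frac1\delta\ge\frac{c\,n\beta}{bk^3\varepsilon^2}\tag{5}$$

for an absolute $c>0$. Draw the blocks independently, each with a uniform sign independent of its other data.

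**Lemma 4.** *Suppose a protocol learns from $N\le e^{4\ell}$ copies, and run it on the product of the states (4). There is a block whose sign can be guessed with probability greater than $0.55$ from the output and all block data other than the signs.*

*Proof.* The product is within $2Be^{-k}\le\varepsilon$ of an admissible Gibbs state, and $2BNe^{-k}\le0.01$. The output is therefore within $2\varepsilon$ of the product with probability at least $0.65$. Guess the sign vector $\hat z$ whose product state is closest to the output. On success, the states for $z$ and $\hat z$ are within $4\varepsilon$.

On one block, the observable

$$O=|k,u_k\rangle\langle0,u_0|\otimes zV_k+\text{h.c.}$$

has norm one and does not depend on $z$. Its mean is $zt$, where $t=2\sqrt{\pi_0\alpha}/Z$. We have $t^2\ge\alpha/2$ and $t^2B\le4\alpha B\le1$.

Suppose $z$ and $\hat z$ differ in $J\ge1$ places. Measure $(I\pm O)/2$ on those blocks. After relabeling, this produces independent signs $X_i$ of mean $t$ in one state and $-t$ in the other. With $y=J^{-1/2}$, in the first case,

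$$\mathbb E\sin\Big(y\sum_iX_i\Big)=|\cos y+it\sin y|^J\sin\big(J\arctan(t\tan y)\big)\ge\frac{t\sqrt J}4 .$$

Here $\cos^Jy\ge1/2$, and the angle lies between $\frac\pi4t\sqrt J$ and $\frac\pi2$. In the second case the expectation has the opposite sign. The two states are thus at least $t\sqrt J/2$ apart.

On success, it follows that $J\le128\varepsilon^2/\alpha=B/10$. The expected fraction of wrong signs is at most $0.065+0.35<0.45$. $\square$

Every lower bound we claim is smaller than $e^{4\ell}$, so the restriction on $N$ is harmless. To bound the guessing probability for one block, we may condition on all data of the other blocks. They then act as known ancillas.

## 4 A relative bound for noisy blocks

Take $F=2$ and four-dimensional sites, without link qubits. Fix an orthonormal basis $u,u'$ of $W$. Set $u_j=u$ and $\Omega_j=w|u'\rangle\langle u'|$ at every site, and $U_j=1$ for $j\ne j_*$. Let $\Delta(X)=\operatorname{Tr}(X)I/4$.

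**Lemma 5.** *Let $\mathcal E$ be a channel on one site such that $\mathcal E-\kappa\Delta$ is completely positive, where $0<\kappa\le1$. Take $k=\lceil16\ell/\kappa\rceil$ and $\sigma_z=\mathcal E^{\otimes(k+1)}(\varrho_z)$. Then, for either value of $z$,*

$$-\eta\,\sigma_z\le\sigma_+-\sigma_-\le\eta\,\sigma_z,\qquad \eta=32k^3\delta/\kappa.\tag{6}$$

*No measurement on $N\le1/(50\eta^2)$ copies of $\sigma_z$ guesses $z$ with probability greater than $0.55$.*

*Proof.* For site vectors $x,y$, write $E_{xy}=\mathcal E(|x\rangle\langle y|)$. A unit vector satisfies $\kappa I/4\le E_{xx}\le I$. For orthonormal $x,y$, complete positivity gives

$$\begin{pmatrix}E_{xx}-\kappa I/4&E_{xy}\\E_{yx}&E_{yy}-\kappa I/4\end{pmatrix}\ge0 .$$

With $\theta=1-\kappa/4$, the diagonal blocks are at most $\theta E_{xx}$ and $\theta E_{yy}$. Hence

$$\|E_{xx}^{-1/2}E_{xy}E_{yy}^{-1/2}\|\le\theta.$$

Let $X_{ij}$ be the image of $|i,u\rangle\langle j,u|$ under $\mathcal E^{\otimes(k+1)}$, and let $Y_j$ be the image of $|j,u'\rangle\langle j,u'|$. For $i<j$, the two signal strings are orthogonal on sites $i,\dots,j$ and equal elsewhere. Taking tensor products gives $\|X_{ii}^{-1/2}X_{ij}X_{jj}^{-1/2}\|\le\theta^{j-i}$. Also $X_{jj}\le(4/\kappa)Y_j$, since these products differ in one factor. Therefore

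$$\pm(X_{ij}+X_{ji})\le\theta^{j-i}(X_{ii}+X_{jj})\le\frac{4\theta^{j-i}}\kappa(Y_i+Y_j)\le\frac{4Z\theta^{j-i}}{\kappa w}\,\sigma_z .$$

Only coherences across the central link depend on the sign:

$$\sigma_+-\sigma_-=\frac2Z\sum_{i<j_*\le j}\sqrt{\pi_i\pi_j}\,(X_{ij}+X_{ji}).$$

If both sites are interior, $\sqrt{\pi_i\pi_j}=\delta$. Otherwise $j-i\ge k/2$, and $\theta^{j-i}\le e^{-2\ell}\le\delta$. There are at most $k^2$ terms, and $1/w\le4k$. This proves (6).

Equation (6) implies $\|\sigma_+-\sigma_-\|_1\le\eta$. Both states have full rank, and operator monotonicity of the logarithm gives $\|\log\sigma_+-\log\sigma_-\|\le\eta$. Thus

$$D(\sigma_+\|\sigma_-)\le\operatorname{Tr}\big[(\sigma_+-\sigma_-)(\log\sigma_+-\log\sigma_-)\big]\le\eta^2 .$$

By additivity and Pinsker's inequality, the guessing probability is at most $\frac12+\frac14\sqrt{2N\eta^2}\le0.55$. $\square$

## 5 From bounded entanglement to noise

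We next encode each four-dimensional site so that every measurement in model (B) can be simulated on noisy sites. Round $\chi$ up to a power of two. An encoded site consists of two adjacent intervals of qubits, each of dimension $16\chi^2$. Put $g=64\chi^4$. For a unitary $G$ from $\mathbb C^4\otimes\mathbb C^g$ onto the encoded site, define

$$\mathcal N(X)=G(X\otimes I/g)G^\dagger .$$

Tensor powers of $\mathcal N$ preserve trace norms. They also send the Gibbs state of $H$ to that of $H\otimes I$ conjugated sitewise by $G$. Lemmas 3 and 4 therefore apply to the encoded chain, with $b=8+4\log_2\chi$.

**Lemma 6.** *There are $G$ and $\kappa\in(0,1/2]$, depending only on $\chi$, such that every measurement in model (B) on encoded copies is reproduced by a collective measurement on unencoded copies, after $\mathcal E=(1-\kappa)\,\mathrm{id}+\kappa\Delta$ acts on each site.*

*Proof.* Call a subspace of the encoded site *small* if it is a tensor product of two $\chi^2$-dimensional subspaces, one from each interval. Let $\mathcal X$ be the compact set of quadruples $\phi=(\phi_1,\dots,\phi_4)$ that lie in a common small subspace and satisfy $\sum_i\|\phi_i\|^2=1$. For an orthonormal basis $e_i$ of $\mathbb C^4$, set

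$$S_G(\phi)=\sum_{i=1}^4(\langle e_i|\otimes I)G^\dagger\phi_i\in\mathbb C^g .$$

We first show that, for Haar-random $G$, this map almost surely has no zero on $\mathcal X$. A quadruple is specified by two isometries and $4\chi^4$ coefficients, for a total of $36\chi^4$ bounded complex parameters. So $\mathcal X$ has a $\xi$-net of size $O_\chi(\xi^{-72\chi^4})$.

Fix a net point. Passing to the Schmidt decomposition of $\sum_i\langle e_i|\otimes\phi_i$, we may assume that the $\phi_i$ are orthogonal and $\|\phi_1\|\ge1/2$. Condition on $G^\dagger\phi_2,G^\dagger\phi_3,G^\dagger\phi_4$. Then $G^\dagger\phi_1$ is uniform on a sphere in their orthogonal complement. This complement contains a $(g-3)$-dimensional subspace of $e_1\otimes\mathbb C^g$, and the projection of $G^\dagger\phi_1$ onto that subspace has bounded density. It follows that

$$\Pr(\|S_G(\phi)\|\le2\xi)=O_\chi(\xi^{2(g-3)}).$$

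The map $S_G$ is $2$-Lipschitz, and $2(g-3)>72\chi^4$. A union bound followed by $\xi\to0$ proves the assertion. Fix such a $G$. By compactness, $\|S_G\|^2\ge\kappa/4$ on $\mathcal X$ for some $\kappa\in(0,1/2]$.

Consider the unital map

$$\mathcal T=\mathcal E^{-1}\circ\mathcal N^\dagger=\frac{\mathcal N^\dagger-\kappa\Delta\circ\mathcal N^\dagger}{1-\kappa}.$$

For $\phi\in\mathcal X$,

$$\sum_{i,j}\langle e_i|\mathcal T(|\phi_i\rangle\langle\phi_j|)|e_j\rangle=\frac{\|S_G(\phi)\|^2-\kappa/4}{(1-\kappa)g}\ge0 .$$

This is positivity of the Choi matrix of $\mathcal T$ restricted to operators on any small subspace. Each such restriction is therefore completely positive.

A vector of Schmidt rank at most $\chi$ across every cut has reduced rank at most $\chi^2$ on every interval. At each encoded site its reduced state is thus supported in a small subspace. Applying $\mathcal T$ at every encoded site consequently sends a POVM in model (B) to positive operators, and these sum to the identity. Since $\mathcal E$ is self-adjoint and $\mathcal E\circ\mathcal T=\mathcal N^\dagger$, the new POVM gives the required probabilities on the noisy states. $\square$

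## 6 Hiding the sign for several rounds

We now use $r$ masks of decreasing weight. In round $a$, the unknown orientation of the $a$-th mask conceals everything of lower weight.

Take $F=2r+1$, $s=12\ell$ and $k=2rs+1$, and give every site a link qubit. A site fits in $b=\lceil\log_2(4r+6)\rceil$ qubits. For $j\ne j_*$, choose $U_j$ uniformly from the four Pauli matrices. At each site choose a Haar-random orthonormal basis of $W$. Its last vector is $u_j$, and consecutive pairs of its other vectors define rank-two projectors $P_{j,1},\dots,P_{j,r}$. All choices are independent. Set

$$\Omega_j=w\sum_{a=1}^r\delta_{a-1}P_{j,a},\qquad \delta_a=\delta^{\lambda_r(1-2^{-a})}.$$

Then $\delta_0=1$, $\delta_r=\delta$, and

$$\delta_a^2/\delta_{a-1}=\delta^{\lambda_r}\qquad(1\le a\le r).\tag{7}$$

*Layer $a$* has two halves: the links $(a-1)s<j\le as$, and their mirror images $k+1-j$. Let $I_a=\{as,\dots,k-as\}$. Define $\mathcal F_a$ to record

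- the Pauli matrices in layers $1,\dots,a$;
- the complete bases at sites outside $I_a$;
- the projectors $P_{j,1},\dots,P_{j,a}$ at sites in $I_a$.

This is an increasing filtration, $\mathcal F_0$ is trivial, and no $\mathcal F_a$ involves $z$. Put $\bar\varrho_a=\mathbb E[\varrho_z\mid\mathcal F_a]$.

**Lemma 7.** *Let $1\le a\le r$. Condition on $\mathcal F_{a-1}$ and fix a POVM on one block. Its outcome laws $p$ on $\varrho_z$ and $\bar p$ on $\bar\varrho_a$ satisfy*

$$\mathbb E\sum\big(\sqrt p-\sqrt{\bar p}\big)^2\le72k^9\delta^{\lambda_r}.$$

*Proof.* Refining the POVM can only increase the left side, so assume its elements are $|\phi\rangle\langle\phi|$. For continuous outcomes, read sums as integrals. Restrict to the legal subspace, and let $\phi_j\in W\otimes\mathbb C^d$ be the component at wall position $j$. Completeness gives $\sum_\phi\|\phi\|^2=d/w$. By (4),

$$Zd\,p(\phi)=\sum_{i,j}\langle x_i,x_j\rangle+\sum_j\langle\phi_j,\Omega_j\phi_j\rangle,\qquad x_j=\sqrt{\pi_j}\,V_j^\dagger(\langle u_j|\otimes I)\phi_j.\tag{8}$$

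For $j\in I_{a-1}$, let $Q_j=I-\sum_{a'<a}P_{j,a'}$. Define

$$y=\sum_{j\in I_{a-1}}\|Q_j\phi_j\|^2,\qquad \nu=\sum_{j\in I_{a-1}}\|P_{j,a}\phi_j\|^2 .$$

The conditioning fixes $y\le\|\phi\|^2$. The $a$-th mask supplies the background

$$Zd\,p(\phi)\ge w\delta_{a-1}\nu.\tag{9}$$

Suppose $y>0$. Schmidt decompositions of the vectors $Q_j\phi_j$ express $\nu/y$ as a fixed convex combination of variables $\|P_{j,a}v\|^2$, with $v$ a fixed unit vector in the range of $Q_j$. That range has dimension $F'=F-2(a-1)\ge3$. Each variable has the $\mathrm{Beta}(2,F'-2)$ law, so the expectation of its reciprocal is $F'-1$. Convexity gives

$$\mathbb E[1/\nu]\le F/y.\tag{10}$$

We split the terms of (8) into three groups.

The first group is determined by $\mathcal F_a$. It contains the mask terms outside $I_a$, the first $a$ mask terms inside $I_a$, and the inner products whose two sites lie to the left of $I_a$ or both to its right.

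Every other pair $i\le j$ has $j\ge as$ and $i\le k-as$. If also $i\le(a-1)s$ or $j\ge k-(a-1)s$, then $V_iV_j^\dagger$ contains an entire half of layer $a$. Let $f$ be the sum of these inner products and their conjugates. A uniform Pauli string $P$ on $s$ of the qubits satisfies $\mathbb E\,P|v\rangle\langle v|P\le2^{-s}\|v\|^2I$. Conditioning on all other data in each term, we obtain

$$\mathbb E|f|\le2k^2\,2^{-s/2}\|\phi\|^2\le2k^2\delta^2\|\phi\|^2 .$$

Let $e$ be the sum of the remaining terms. Each remaining inner product has both sites strictly inside $I_{a-1}$, so its modulus is at most $\delta y$. The remaining mask terms total at most $\delta_ay$. Hence $|e|\le2k^2\delta_ay$.

With bars denoting expectation given $\mathcal F_a$,

$$Zd\,(p-\bar p)=(e-\bar e)+(f-\bar f).$$

Whenever $p-\bar p=v_1+v_2$, comparing $|v_1|$ with $|v_2|$ gives

$$(\sqrt p-\sqrt{\bar p})^2\le\min\{(p-\bar p)^2/p,\ |p-\bar p|\}\le4v_1^2/p+2|v_2| .$$

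Apply this with (7), (9) and (10). If $y=0$, then $e=0$ and the first term is absent. In all cases,

$$\mathbb E(\sqrt p-\sqrt{\bar p})^2\le\frac{\|\phi\|^2}d\left(\frac{64k^4F}w\,\delta^{\lambda_r}+8k^2\delta^2\right).$$

Sum over $\phi$, and use $F\le k$, $1/w\le k^2$ and $\lambda_r\le2$. $\square$

**Lemma 8.** *Run an $r$-round protocol on at most $N$ copies of $\varrho_z$, and afterwards reveal all data except $z$. The probability of guessing $z$ is at most $\frac12+r\sqrt{72k^9\delta^{\lambda_r}N}$.*

*Proof.* Consider a comparison experiment that supplies $\bar\varrho_a$ in round $a$. In it, $z$ is independent of the transcript and the revealed data together. Moreover, the transcript before round $a$ is generated from $\mathcal F_{a-1}$ and independent randomness. Given $\mathcal F_{a-1}$ and that transcript, Lemma 7 therefore applies to each POVM of round $a$.

The squared Hellinger distance $\sum(\sqrt p-\sqrt{\bar p})^2$ is subadditive on product laws, and its square root bounds total variation. The real and comparison laws of round $a$ thus differ by at most $\sqrt{72k^9\delta^{\lambda_r}N}$ in total variation, averaged over the data and the comparison history. Couple the two experiments round by round. They disagree with probability at most $r$ times this bound. $\square$

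## 7 Matching protocols and the complete proofs

Work on one segment of at most $m$ qubits, with true state $\rho$, and put $\Lambda=\beta m\ge1$. The candidates $A=\beta H$ form a compact set. They satisfy $\|A\|\le\Lambda$ and span a space of dimension $M\le4^Rm$. Write

$$\rho_A=\frac{e^{-A}}{\operatorname{Tr}e^{-A}},\qquad L(A)=\operatorname{Tr}(\rho A)+\log\operatorname{Tr}e^{-A}.$$

For the true candidate $A_*$, we have $L(A)-L(A_*)=D(\rho\|\rho_A)$.

We use phased elimination [19, Chapter 22]. Let $\mathcal C\ni A_*$ be the current compact set of candidates. The *error* of a linear functional $\hat\mu$ is

$$\max_{A,A'\in\mathcal C}\big|\hat\mu(A-A')-\operatorname{Tr}\rho(A-A')\big| .$$

Suppose it is at most $t$. Form $\hat L$ by replacing $\operatorname{Tr}(\rho A)$ with $\hat\mu(A)$, and retain the candidates with $\hat L\le\min_{\mathcal C}\hat L+t$. Then $A_*$ is retained, and every retained candidate has $D(\rho\|\rho_A)\le2t$.

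### 7.1 The first round

Measure every qubit of $N_0$ copies in a uniformly random Pauli basis [20]. Each Pauli string of weight at most $R$ has an unbiased one-shot estimator of second moment at most $3^R$. Under noise, rescaling restores unbiasedness and multiplies this bound by at most $(1-\tau)^{-2R}$. A difference of candidates involves at most $4^Rm$ nonidentity strings, each with coefficient at most $2R\beta$ in modulus. The expected error is therefore at most

$$\frac{2R\,4^R3^{R/2}}{(1-\tau)^R}\cdot\frac{\Lambda}{\sqrt{N_0}},\tag{11}$$

with $\tau=0$ in the noiseless models.

### 7.2 Later rounds

As in [1], a good preliminary estimate identifies observables of small variance.

**Lemma 9.** *Suppose $D(\rho\|\rho_A)\le\gamma$ throughout $\mathcal C$. One round of at most $N_0+M^2$ single-copy measurements gives an estimate of expected error at most $M\sqrt{24\Lambda\gamma/N_0}$.*

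*Proof.* Let $(p_i,v_i)$ and $(p'_j,v'_j)$ be eigensystems of $\rho$ and $\rho_A$. Following Nussbaum and Szkoła [18], give $(i,j)$ probability $p_i|\langle v_i,v'_j\rangle|^2$, and set $x=\log(p_i/p'_j)$. Then $|x|\le4\Lambda$, $\mathbb Ee^{-x}=1$ and $\mathbb Ex=D(\rho\|\rho_A)$. The scalar inequality $x^2\le(2+|x|)(x+e^{-x}-1)$ gives

$$\operatorname{Tr}\rho(\log\rho-\log\rho_A)^2=\mathbb Ex^2\le6\Lambda\gamma .$$

Every difference of two candidates thus has variance at most $v=24\Lambda\gamma$ in $\rho$.

Regard these differences as vectors in their real span. The Kiefer–Wolfowitz theorem [19, Theorem 21.1] supplies at most $M^2$ of them, $X_j$, and probability weights $q_j$, such that $\Gamma=\sum_jq_jX_jX_j^T$ satisfies $X^T\Gamma^{-1}X\le M$ for every difference $X$. Measure the observable $X_j$ on $\lceil q_jN_0\rceil$ copies, obtaining the sample mean $\hat y_j$. Set

$$\hat\mu(X)=\sum_jq_j\,(X^T\Gamma^{-1}X_j)\,\hat y_j,$$

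and extend it linearly to all candidates. This estimate is unbiased on differences.

Let $\xi_j$ be the independent errors of the sample means. By Cauchy–Schwarz, the squared error of $\hat\mu$ is at most $M\|\Gamma^{-1/2}\sum_jq_j\xi_jX_j\|^2$. Its expectation is at most

$$\frac{Mv}{N_0}\sum_jq_jX_j^T\Gamma^{-1}X_j\le\frac{M^2v}{N_0}.\qquad\square$$

### 7.3 Completing the proofs

*Proof of Theorem 2.* For the lower bound, use the blocks of Section 6. They have $k\le25r\ell$ and $b\le4r$, so the hypotheses ensure $b(k+1)\le m$ and $\beta\ge24k^3$. Lemmas 4 and 8 force

$$N_r\ge c\,r^{-2}k^{-9}\delta^{-\lambda_r}.$$

Substituting (5) gives the left side of (2).

For the upper bound, treat all segments in parallel. Within each round, repeat the estimate $O(\log(3rn))$ times. If $t_0$ is four times its expected-error bound, each repetition has error at most $t_0$ with probability at least $3/4$. Select a repetition within $2t_0$ of more than half of the repetitions, in the seminorm defining the error, or an arbitrary one if none exists. Its error is at most $3t_0$ except with probability $1/(3rn)$. With probability at least $2/3$, all rounds on all segments succeed.

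Put $\zeta=C_1^R/N_0$ for a sufficiently large absolute constant $C_1$. By (11) and Lemma 9, the candidates retained after round $a$ have relative entropy at most $\Lambda x_a$, where $x_1=\sqrt\zeta$ and $x_a=m\sqrt{\zeta x_{a-1}}$. Induction gives

$$x_r=m^{2-2^{2-r}}\zeta^{1-2^{-r}}.$$

Choose

$$N_0=\left\lceil C_1^R\,m^{4-2\lambda_r}(4n\beta/\varepsilon^2)^{\lambda_r}\right\rceil .$$

Then each segment has relative entropy error at most $m\varepsilon^2/(4n)$. Output any retained candidate on each of the at most $2n/m$ segments. The total relative entropy is at most $\varepsilon^2/2$, so Pinsker's inequality gives trace-norm error at most $\varepsilon$. Since $N_0\ge m^2$, the extra $M^2$ copies per estimate are absorbed in the right side of (2). $\square$

*Proof of Theorem 1.* Take $m=n$ and use only the first round. By (11), Markov's inequality and Pinsker's inequality, $Cn^2\beta^2/\varepsilon^4$ copies suffice. This protocol is allowed in all three models.

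The lower bound in model (A) is Theorem 2 with $r=1$.

In model (C), use the blocks of Section 4 with $b=2$. The noise on the two qubits of a site satisfies the hypothesis of Lemma 5 with $\kappa=\tau^2$. In model (B), encode the same blocks and apply Lemma 6, which gives that hypothesis with $\kappa$ depending on $\chi$. In both cases the range is $2b$, as stated, and $k=O(\ell)$. Lemmas 4 and 5 force

$$N>\frac{\kappa^2}{50\cdot32^2\,k^6\delta^2}.$$

By (5), this is at least $n^2\beta^2/(C\ell^{12}\varepsilon^4)$. $\square$

## 8 Scope and implementation

At constant error and $\beta=e^{cn}$, with $c>0$ small, Theorem 1 requires exponentially many copies in all three models. Noiseless collective measurements need only polynomially many [9].

Taking $B=1$ in Sections 4 and 5 gives a further consequence under the hypotheses of Theorem 1. There are two *known* Gibbs states, at least $\varepsilon$ apart, that take $\tilde\Omega(\beta^2/\varepsilon^4)$ copies to distinguish in model (B), and likewise in model (C). In those models the powers of $\beta$ and $\varepsilon$ in the certification bound of [5, Result 3] cannot be improved.

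The lower bounds are worst-case statements about engineered Hamiltonians. We have not optimized their ranges or logarithmic factors, and they do not cover nearest-neighbor qubit chains or quadratic fermionic Hamiltonians. For $r\ge2$ and general chains, the two sides of (2) differ by $n^{4-2\lambda_r}$, apart from logarithms and factors depending on $r$ and $R$. The dependence on $n$ with unrestricted adaptive measurements is therefore not determined here. The upper bounds allow unrestricted classical computation, including partition functions, and make no claim about running time.
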